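# MAX-MIN SLICED GROMOV-WASSERSTEIN IS $\Pi_2^p$-HARD TO APPROXIMATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The max-min sliced Gromov-Wasserstein (MSGW) distance was proposed as an affordable, rotation-invariant substitute for the Gromov-Wasserstein (GW) distance. We show that, when the dimension is part of the input, the substitute is harder than the original in the worst case, unless the polynomial hierarchy collapses. Consider uniform clouds of $n$ points in $\mathbb R^d$ with $B$-bit integer coordinates, and let $s=n+d+B$. For every $\delta\in(0,1)$, approximating MSGW within a factor $2^{s^{1-\delta}}$ is $\Pi_2^p$-complete, whereas the exact GW problem is in NP. The factor is nearly optimal, since a factor $2^{O(s\log s)}$ is achievable in quasi-polynomial time. Under the Exponential Time Hypothesis, we also show that the $\varepsilon^{-O(d)}$ cost of a search over directions with additive accuracy $\varepsilon$ is optimal up to the constant in the exponent. On our hard instances, sorting solves every one-dimensional GW problem exactly.

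## 1 INTRODUCTION

Point clouds often have to be compared without a common coordinate system. The Gromov-Wasserstein (GW) distance does this by matching their pairwise distances, which leads to a non-convex quadratic program. Slicing tries to avoid this program by comparing one-dimensional projections (Vayer et al., 2019), but projecting both clouds along the same direction destroys rotation invariance. The max-min sliced GW (MSGW) distance of Anonymous (2026) restores it with a game. One player picks a projection of either cloud, and the other answers with the most similar projection of the other cloud.

The metric properties in that work concern the game over all directions, while its running time $\mathcal O(L^2n\log n)$ concerns the game over $L$ sampled directions. Its authors suggest continuous optimization of the directions as a next step. We ask how well any method can approximate the full game. We find that, unless the polynomial hierarchy collapses, no polynomial-time method comes within even a nearly exponential factor. This remains true if the method may solve unsliced GW problems exactly at no cost. Table 1 summarizes the results.

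| Task | Complexity | Reference |
|---|---|---|
| Decide $GW\le t$ | in NP | known; Lemma A.1 |
| Decide $MSGW=0$ | quasi-polynomial time | Theorem 3.4 |
| MSGW within a factor $2^{O(s\log s)}$ | quasi-polynomial time | Theorem 3.4 |
| **MSGW within any factor from $2$ to $2^{s^{1-\delta}}$** | **$\Pi_2^p$-complete** | Theorem 3.2 |
| MSGW within a factor $n^{1-\delta}$ | not in time $g(d)s^{o(d)}$, under ETH | Theorem 4.2 |

Table 1: Worst-case complexity for two uniform clouds of $n$ points in $\mathbb R^d$ with $B$-bit integer coordinates, where $s=n+d+B$.

**Related work** We know of no earlier hardness result for MSGW. The closest result for a sliced distance is due to Wang et al. (2025), who prove NP-hardness of the exact optimization problem behind the kernel max-sliced 2-Wasserstein distance. NP-hardness of GW is proved by Breitung et al. (2026) and Soh (2026). These results all concern the first level of the polynomial hierarchy.

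MSGW is a Hausdorff distance between two sets of projections. For arbitrary semi-algebraic sets, the Hausdorff distance is complete for the second level of the real hierarchy (Jungeblut et al., 2021), and so is testing whether it is zero (Schaefer & Štefankovič, 2022). Those reductions use sets defined by general formulas. The projections of a point cloud are far more constrained, and their zero test reduces to graph isomorphism. We therefore create a gap between two positive values.

Our main reduction starts from group coloring (Král', 2005; Král' & Nejedlý, 2004). Haviv & Regev (2006) used that problem to prove constant-factor $\Pi_2^p$-hardness for the covering radius of lattices. Our second reduction follows the established practice of encoding a $k$-clique in $O(k)$ dimensions, as in Knauer et al. (2015).

**Contributions** For the clouds described in Table 1, we prove the following.

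- Approximating MSGW within $2^{s^{1-\delta}}$ is $\Pi_2^p$-complete (Theorem 3.2). An exact GW solver therefore does not suffice, unless the hierarchy collapses (Corollary 3.3).
- The exponent $1-\delta$ cannot be raised above $1$, unless $\Pi_2^p$ has quasi-polynomial algorithms (Theorem 3.4).
- Under the Exponential Time Hypothesis (ETH), no algorithm with an exponent $o(d)$ in its running time achieves a factor $n^{1-\delta}$ (Theorem 4.2).

**Notations** A *cloud* $X=(x_1,\dots,x_n)$ is a multiset in $\mathbb R^d$, identified with its uniform measure and with the $n\times d$ matrix of its points. It is *symmetric* if $X=-X$ as multisets. We write $X[\theta]$ for the multiset of values $\langle x_i,\theta\rangle$, and call it a *slice* when $\|\theta\|=1$. For clouds $a,b$ of $n$ real numbers, $W_\infty(a,b)=\min_\sigma\max_i|a_i-b_{\sigma(i)}|$, where $\sigma$ ranges over permutations. The sorted matching attains this minimum. An *integer instance* is a pair of $n$-point clouds in $\mathbb Z^d$ with coordinates bounded in absolute value by $2^B$. Its *size* is $s=n+d+B$.

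## 2 BACKGROUND AND PREVIOUS WORKS

This section recalls the two distances and the two hard problems from which we reduce.

**Gromov-Wasserstein distance** Following Anonymous (2026), we set

$$GW(X,Y)=\min_T\sum_{i,i',j,j'}\big(\|x_i-x_{i'}\|^2-\|y_j-y_{j'}\|^2\big)^2\,T_{ij}T_{i'j'},\tag{1}$$

where $T$ ranges over the couplings of the uniform measures. Under the convention that takes a square root in equation 1, all approximation factors below are replaced by their square roots.

The minimum is attained at a permutation (Lemma A.1). For integer instances, deciding $GW\le t$ is therefore in NP, and the integer $n^2GW$ can be found by binary search with an NP oracle.

**Max-min sliced Gromov-Wasserstein distance** With $\theta$ and $\phi$ ranging over the unit sphere,

$$MSGW(X,Y)=\max\Big\{\sup_\theta\inf_\phi GW(X[\theta],Y[\phi]),\ \sup_\phi\inf_\theta GW(X[\theta],Y[\phi])\Big\}.\tag{2}$$

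Restricting the directions to finite sets $\Theta,\Phi$ gives the estimator $MSGW_{\Theta,\Phi}$. Scaling both clouds by $c$ multiplies these quantities by $c^4$.

**Group coloring** The class $\Pi_2^p$ consists of the problems of the form "for all $u$ there is $v$ such that a polynomial-time test accepts", with $u,v$ of polynomial length. An oriented graph $\Gamma=(V,E)$ is *$\mathbb Z_3$-colorable* if for every labeling $\lambda:E\to\mathbb Z_3$ there is a map $c:V\to\mathbb Z_3$ such that

$$c(v)-c(u)\ne\lambda(f)\qquad\text{for every edge }f=(u,v).\tag{3}$$

The choice of orientation is immaterial.

**Theorem 2.1** (Král' & Nejedlý, 2004; see also Král', 2005). *Deciding whether a graph is $\mathbb Z_3$-colorable is $\Pi_2^p$-complete.*

**Cliques** ETH states that 3-SAT cannot be solved in time subexponential in the number of variables.

**Theorem 2.2** (Chen et al., 2006). *Under ETH, no algorithm decides whether an $N$-vertex graph has a $k$-clique in time $g(k)N^{o(k)}$, for any computable $g$.*

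## 3 COMPLEXITY OF THE MAX-MIN SLICED GROMOV-WASSERSTEIN DISTANCE

We express approximation as a decision problem in the usual way.

**Definition 3.1** (Gap problem). *An $\alpha$-approximation of MSGW is a number between $MSGW$ and $\alpha\cdot MSGW$. In the problem $\mathrm{Gap}_\alpha$, we are given an integer instance and a rational $t>0$. We must accept if $MSGW\le t$ and reject if $MSGW>\alpha t$.*

An $\alpha$-approximation solves $\mathrm{Gap}_\alpha$. We say that $\mathrm{Gap}_\alpha$ is in $\Pi_2^p$ if some language in $\Pi_2^p$ contains all inputs that must be accepted and none that must be rejected.

**Theorem 3.2** (Approximating MSGW is $\Pi_2^p$-complete). *Fix $\delta\in(0,1)$ and $c>0$, and let the dimension be part of the input.*

1. *$\mathrm{Gap}_\alpha$ is in $\Pi_2^p$ for every $\alpha\ge2$.*
2. *$\mathrm{Gap}_\alpha$ is $\Pi_2^p$-hard for $\alpha=2^{s^{1-\delta}}$.*
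3. *$\mathrm{Gap}_\alpha$ is $\Pi_2^p$-hard for $\alpha=n^c$, even with coordinates bounded by a polynomial in $n$ that depends on $c$.*

*Parts 2 and 3 hold even if each cloud is symmetric, has distinct points, and spans $\mathbb R^d$.*

Sorting does not solve one-dimensional GW in general (Beinert et al., 2023), but it does for symmetric clouds (Lemma A.2). The hardness thus comes entirely from the choice of directions.

**Corollary 3.3** (An exact GW solver does not suffice). *Fix $\delta\in(0,1)$. Unless the polynomial hierarchy collapses, no bounded-error randomized polynomial-time algorithm with an NP oracle computes a $2^{s^{1-\delta}}$-approximation of MSGW on all integer instances. The same holds for additive error $n^{-13}$ on rational clouds in the unit ball.*

In particular, this covers $MSGW_{\Theta,\Phi}$ with any polynomial-time rule for choosing $\Theta$ and $\Phi$, whether random, data-dependent or based on gradient steps. The next result shows that the factor leaves little room for improvement.

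**Theorem 3.4** (The factor is nearly optimal). *On integer instances, polynomial time and one graph isomorphism test suffice to decide whether $MSGW=0$ and to compute a $2^{O(s\log s)}$-approximation. Both tasks can therefore be solved in quasi-polynomial time.*

## 4 COMPUTATIONAL APPROXIMATION IN LOW DIMENSION

The instances of Theorem 3.2 have large dimension. In low dimension, one can afford to cover the sphere with directions.

**Remark 4.1** (Complexity of a net). *Let $X,Y$ lie in the unit ball, and let $\Theta=\Phi$ be an $(\varepsilon/64)$-net of the sphere with $L=O_d(\varepsilon^{-(d-1)})$ elements. By Lemma A.2, $GW(X[\theta],Y[\phi])^{1/2}$ is $8$-Lipschitz in each direction, and it is at most $4$. Hence $|MSGW-MSGW_{\Theta,\Phi}|\le\varepsilon$. For symmetric clouds, the algorithm of Anonymous (2026) therefore reaches additive error $\varepsilon$ in $O_d(\varepsilon^{-2(d-1)}n\log n)$ arithmetic operations.*

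Under ETH, no algorithm improves the order of this exponent.

**Theorem 4.2** (The exponent cannot be $o(d)$). *Assume ETH, fix $\delta\in(0,1)$, and let $g$ be computable.*

1. *No algorithm computes an $n^{1-\delta}$-approximation of MSGW on all symmetric integer instances in time $g(d)s^{o(d)}$.*
2. *No algorithm computes MSGW within additive error $\varepsilon$ on all symmetric rational clouds in the unit ball in time $g(d)(S/\varepsilon)^{o(d)}$, where $S$ is the input length.*

## 5 THE HARD INSTANCES

This section constructs the clouds behind Theorem 3.2. The cloud $X$ has a large symmetry group, and $Y$ is its orthogonal projection onto a subspace $U$. Their distance is small if a symmetry can move every direction close to $U$.

The difficulty is that the first player may choose any real vector, not only one that encodes a labeling, and every choice must be answered with exponential accuracy. The following variant of the classical greedy signed binary expansion provides the answers. For $z\in\mathbb R^m$, let $r(z)=\min_l|z_l|$.

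**Lemma 5.1** (Cancellation). *If $z\in\mathbb R^m$ and $|\tau|\le r(z)$, then permuting the entries of $z$ and changing their signs yields a vector $z'$ with*

$$\Big|\tau-\sum_{l=1}^m2^{-l}z'_l\Big|\le2^{-m}\|z\|_\infty.$$

**Coordinates** Fix an oriented graph $\Gamma=(V,E)$ with $E\neq\emptyset$ and an integer $m\ge1$. The standard basis of $\mathbb R^d$, where $d=2+3|V|+3m|E|$, consists of

- an *anchor* $e_0$ and an *idle* vector $e_*$;
- vectors $e_{v,i}$ for $v\in V$ and $i\in\mathbb Z_3$;
- vectors $e_{f,a,l}$ for $f\in E$, $a\in\mathbb Z_3$ and $1\le l\le m$.

For $x\in\mathbb R^d$, we call $x_{f,a}=(x_{f,a,l})_{l\le m}$ a *block*. Each edge has three blocks.

**The first cloud** For each vertex $v$, and for each edge $f=(u,v)$ and $b\in\mathbb Z_3$, define the classes

$$A_v=\{e_{v,i}:i\in\mathbb Z_3\},\qquad A_{f,b}=\{2e_{u,i}+2e_{v,j}\pm e_{f,\,j-i+b,\,l}:\ i,j\in\mathbb Z_3,\ 1\le l\le m\}.\tag{4}$$

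Number them $A_1,\dots,A_J$, where $J=|V|+3|E|$, and let $A_{J+1}=\{0\}$. Set

$$D=1+|V|+m|E|,\qquad\Lambda=12D,\qquad R=(J+1)\Lambda,$$

$$X=\{\pm(z+j\Lambda e_0):\ z\in A_j,\ 1\le j\le J+1\}.\tag{5}$$

This cloud has $n=2(1+3|V|+54m|E|)$ points. Vectors in the classes have norm at most $3$, so points of $X$ have norm at most $R$.

**The second cloud** For each edge $f$, let

$$q_f=e_{f,0,1}-\sum_{l=1}^m2^{-l}(e_{f,1,l}+e_{f,2,l}).\tag{6}$$

These vectors are pairwise orthogonal. Let $U$ be their common orthogonal complement, let $P$ be the orthogonal projection onto $U$, and let $Y=(Px)_{x\in X}$.

**Proposition 5.2** (Gap between the slices). *Every slice of $Y$ is a slice of $X$. Moreover:*

1. *If $\Gamma$ is $\mathbb Z_3$-colorable, every slice of $X$ is within $W_\infty$-distance $2^{1-m}R$ of a slice of $Y$.*
2. *Otherwise, some slice of $X$ is at $W_\infty$-distance more than $1/(40\sqrt D)$ from every slice of $Y$.*

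Intuitively, a direction labels each edge by the block on which $r$ is largest. A coloring rotates the three blocks of each edge, and equation 3 says that the labeled block does not land in position $0$. By Lemma 5.1, it can then cancel the contribution of position $0$ in equation 6.

Since $W_\infty/n\le W_p\le W_\infty$, the proposition also gives an exponential gap if GW in equation 2 is replaced by any Wasserstein distance $W_p$.

## 6 CONCLUSION AND FUTURE WORK

For integer point clouds of unbounded dimension, max-min slicing turns a problem in NP into one that is $\Pi_2^p$-complete to approximate. The hardness persists almost up to the factor that an isomorphism test provides.

These are worst-case results, and they do not contradict the good behavior reported for MSGW in dimensions two to four. They show that efficient general-dimension guarantees of the kinds in Corollary 3.3 need assumptions on the data. Identifying such assumptions remains open, as do the factors between $2^{s^{1-o(1)}}$ and $2^{O(s\log s)}$ and the best constant in the exponent of Remark 4.1.

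# Supplementary material

Section A collects elementary facts about GW. Section B proves the results of the main text.

## A GROMOV-WASSERSTEIN FOR UNIFORM CLOUDS

### A.1 REDUCTION TO PERMUTATIONS

The following concavity argument is known; see Maron & Lipman (2018).

**Lemma A.1.** *For two $n$-point clouds, the minimum in equation 1 is attained at $1/n$ times a permutation matrix.*

*Proof.* On couplings, the objective is a constant minus $2\mathcal Q(T)$, where
$$\mathcal Q(T)=\sum\|x_i-x_{i'}\|^2\|y_j-y_{j'}\|^2T_{ij}T_{i'j'}.$$
Let $\Delta$ have zero row and column sums, and expand the squared distances in $\mathcal Q(\Delta)$. Every term containing a squared norm sums to zero, which leaves $\mathcal Q(\Delta)=4\|X^\top\Delta Y\|_F^2\ge0$. The objective is therefore concave on the coupling polytope, and Birkhoff's theorem gives the claim. $\square$

### A.2 BOUNDS IN ONE DIMENSION

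For $a,b\in\mathbb R^n$, viewed as one-dimensional clouds, let
$$v(a)=\frac1n\sum_ia_i^2,\qquad\rho(a,b)=\min_{\sigma,\pm}\frac1n\sum_i(a_i\pm b_{\sigma(i)})^2.$$

**Lemma A.2.**

1. *If $a,a'$ have entries in $[-R,R]$, then $|GW(a,b)^{1/2}-GW(a',b)^{1/2}|\le8R\,W_\infty(a,a')$. In particular, $GW(a,a')^{1/2}\le8R\,W_\infty(a,a')$.*
2. *If $a,b$ have mean zero, then $GW(a,b)\ge2(v(a)+v(b))\rho(a,b)\ge2\rho(a,b)^2$.*
3. *If $a,b$ are symmetric, then the sorted matching attains $GW(a,b)$, and $\rho(a,b)\ge W_\infty(a,b)^2/n$.*

*Proof.* 1. For a fixed $\sigma$, the square root of the cost is the root mean square of the numbers $(a_i-a_j)^2-(b_{\sigma(i)}-b_{\sigma(j)})^2$. Moving each $a_i$ by at most $\eta$ inside $[-R,R]$ changes each number by at most $2\eta\cdot4R$. Now use Lemma A.1.

2. Fix $\sigma$. Let $(x,y)=(a_i,b_{\sigma(i)})$ for a uniform index $i$, and let $(x',y')$ be an independent copy. The cost is
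$$\mathbb E\big[(x^2-y^2)+(x'^2-y'^2)-2(xx'-yy')\big]^2.$$
Put $C=\mathbb Exy$. Since the means vanish, the cost equals

$$2\,\mathbb E(x^2-y^2)^2+2(v(a)-v(b))^2+4\big(v(a)^2+v(b)^2-2C^2\big).\tag{7}$$

With $\bar v=v(a)+v(b)$, the last term is at least $2(\bar v+2|C|)(\bar v-2|C|)$. Both inequalities follow from $\bar v\ge\bar v-2|C|=\min_\pm\mathbb E(x\pm y)^2\ge\rho(a,b)$.

3. Sort $a$ and $b$. By symmetry, $a_i^2$ and $b_i^2$ are nondecreasing functions of $|i-(n+1)/2|$. By the rearrangement inequality, the sorted matching maximizes both $\mathbb Ex^2y^2$ and $C$. It also maximizes $|C|$, because $b=-b$ as multisets. Hence it minimizes equation 7 and attains $\rho(a,b)$. One of its pairs differs by $W_\infty(a,b)$, which gives the last claim. $\square$

By part 1 and compactness, all suprema and infima in equation 2 are attained.

## B PROOFS

### B.1 PROOF OF LEMMA 5.1

Order the entries so that $|z_1|\le\dots\le|z_m|$, and put $t_l=2^{-l}|z_l|$. Then $|\tau|\le2t_1$ and $t_l\le2t_{l+1}$.

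Start from $\tau_0=\tau$. Let $\tau_l=\tau_{l-1}-t_l$ if $\tau_{l-1}\ge0$, and $\tau_l=\tau_{l-1}+t_l$ otherwise. If $|\tau_{l-1}|\le2t_l$, then $|\tau_l|\le t_l$. By induction, $|\tau_m|\le t_m=2^{-m}\|z\|_\infty$. The chosen signs define $z'$. $\square$

### B.2 PROOF OF PROPOSITION 5.2

All points of $X$ are orthogonal to $e_*$, and $e_*\in U$. By changing its idle coordinate, we can turn any $x$ with $\|x\|\le1$ into a unit vector without affecting $X[x]$ or membership in $U$. Also, $Y[\phi]=X[P\phi]$. The sets of slices of $X$ and of $Y$ are therefore, respectively,

$$\{X[x]:\|x\|\le1\}\qquad\text{and}\qquad\{X[y]:y\in U,\ \|y\|\le1\}.\tag{8}$$

The first set contains the second.

#### B.2.1 THE COLORABLE CASE

The following operations on $x$ preserve both $\|x\|$ and $X[x]$.

- **(S1)** Permute the entries of one block and change their signs.
- **(S2)** For a map $c:V\to\mathbb Z_3$, keep the anchor and idle coordinates, and set $x'_{v,i}=x_{v,i+c(v)}$ and $x'_{f,a}=x_{f,\,a+c(v)-c(u)}$ for every vertex $v$ and every edge $f=(u,v)$.

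For (S1), this holds because equation 4 includes every $l$ with both signs. For (S2), the values in $A_v[x]$ are permuted, and the value of $A_{f,b}[x']$ indexed by $(i,j,l,\pm)$ is the value of $A_{f,b}[x]$ indexed by $(i+c(u),j+c(v),l,\pm)$.

Let $x$ be a unit vector. For each edge $f$, choose $\lambda(f)$ to maximize $r(x_{f,a})$ over $a\in\mathbb Z_3$. Take $c$ satisfying equation 3, and apply (S2). For $f=(u,v)$, the block $x_{f,\lambda(f)}$ moves to position
$$a_f=\lambda(f)-c(v)+c(u)\ne0.$$
Hence $r(x'_{f,a_f})\ge r(x'_{f,0})$.

Next apply (S1) to the three blocks of each edge $f$:

- In block $0$, move an entry of least absolute value to position $1$, and call it $\tau$.
- In block $a_f$, apply Lemma 5.1 with target $\tau$.
- In the remaining block, apply Lemma 5.1 with target $0$.

The resulting unit vector $y$ satisfies $X[y]=X[x]$ and
$$|\langle q_f,y\rangle|\le2^{-m}\big(\|y_{f,1}\|_\infty+\|y_{f,2}\|_\infty\big)\le2^{1-m}\|y_f\|,$$
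where $y_f$ collects the three blocks of $f$. The $q_f$ are orthogonal and have norm at least $1$, so
$$\|y-Py\|^2=\sum_f\frac{\langle q_f,y\rangle^2}{\|q_f\|^2}\le4^{1-m}.$$
By equation 8, $X[Py]$ is a slice of $Y$. Its $W_\infty$-distance to $X[y]=X[x]$ is at most $2^{1-m}R$.

#### B.2.2 THE NON-COLORABLE CASE

Let $\lambda$ be a labeling for which no $c$ satisfies equation 3. Define $x$ by
$$x_0=1,\qquad x_{v,0}=1\ \ (v\in V),\qquad x_{f,\lambda(f),l}=1\ \ (f\in E,\ l\le m),$$
with all other coordinates zero. Then $\|x\|^2=D$. Put $\eta=1/40$. By equation 8 and rescaling, it suffices to rule out a vector $y\in U$ with $\|y\|^2\le D$ and $W_\infty(X[x],X[y])\le\eta$. Suppose that $y$ is such a vector. Since $X$ is symmetric, we may assume $y_0\ge0$.

*Step 1: the matching respects the classes.* For $z$ in any class, both $|\langle z,x\rangle|$ and $|\langle z,y\rangle|$ are at most $3\sqrt D\le\Lambda/4$. The largest value of $X[x]$ is therefore $R$, and the largest value of $X[y]$ lies in $[R-\eta,R+\eta]$.

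As $Re_0\in X$, we get $Ry_0\le R+\eta$. The values of $X[y]$ coming from classes $j\le J$ thus have absolute value at most $J\Lambda+\eta+\Lambda/4<R-\eta$. So the largest value is $Ry_0$, and $|j\Lambda y_0-j\Lambda|\le\eta$ for all $j\le J+1$.

In both multisets, the values coming from $\pm(A_j+j\Lambda e_0)$ now lie within $\Lambda/4+\eta$ of $\pm j\Lambda$. These intervals are more than $\eta$ apart, so a matching with displacement at most $\eta$ stays within them. Subtracting the anchor contributions gives

$$W_\infty(A_j[x],A_j[y])\le2\eta\qquad\text{for all }j\le J.\tag{9}$$

*Step 2: $y$ determines a coloring.* We have $A_v[x]=\{1,0,0\}$. By equation 9, there is $c(v)\in\mathbb Z_3$ with $|y_{v,-c(v)}-1|\le2\eta$. By the choice of $\lambda$, some edge $f=(u,v)$ has $c(v)-c(u)=\lambda(f)$.

*Step 3: this edge violates its constraint.* Fix $a\in\mathbb Z_3$ and $l\le m$, and put $b=a+\lambda(f)$. Taking $i=-c(u)$ and $j=-c(v)$ in equation 4 gives $j-i+b=a$. Hence $A_{f,b}[y]$ contains a value within $8\eta$ of $4+|y_{f,a,l}|$. By equation 9, the number $4+|y_{f,a,l}|$ is within $10\eta=1/4$ of a value of $A_{f,b}[x]$.

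The values of $A_{f,b}[x]$ with $(i,j)\ne(0,0)$ are at most $3$. Those with $(i,j)=(0,0)$ equal $4$ if $a\ne0$, and equal $3$ or $5$ if $a=0$. It follows that
$$|y_{f,1,l}|\le\tfrac14,\qquad|y_{f,2,l}|\le\tfrac14,\qquad|y_{f,0,l}|\ge\tfrac34\qquad\text{for all }l.$$
Then $|\langle q_f,y\rangle|\ge\frac34-2\cdot\frac14>0$, which contradicts $y\in U$. $\square$

### B.3 PROOF OF THEOREM 3.2

#### B.3.1 MEMBERSHIP

Let $R_0=d2^B$, which bounds the norms of all points. Choose a negative power of two $h$, of polynomial bit length, with $hd<1$ and $16R_0^2hd\le\sqrt t/10$. Let
$$\mathcal N=\{\theta\in h\mathbb Z^d:1-hd\le\|\theta\|\le1\}.$$
Rounding coordinates toward zero shows that $\mathcal N$ is within Hausdorff distance $hd$ of the sphere. By Lemma A.2(1), replacing both spheres by $\mathcal N$ changes $MSGW^{1/2}$ by at most $\sqrt t/10$. The discretized value is thus below $3t/2$ if $MSGW\le t$, and above $3t/2$ if $MSGW>2t$.

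By Lemma A.1, the discretized value is at most $3t/2$ exactly when the following holds. For all $\theta,\phi\in\mathcal N$, there are $\theta',\phi'\in\mathcal N$ and two permutations that match $X[\theta]$ to $Y[\phi']$ and $X[\theta']$ to $Y[\phi]$, each at cost at most $3t/2$. This is a $\Pi_2^p$ condition.

#### B.3.2 HARDNESS

We reduce from Theorem 2.1. Let $N=|V|+|E|$. By adding isolated vertices, we may assume that $N$ exceeds any fixed constant. Take $X,Y$ from Section 5. Both are symmetric, so Proposition 5.2 and Lemma A.2 give $MSGW^{1/2}\le16R^22^{-m}$ if $\Gamma$ is colorable, and $MSGW^{1/2}\ge1/(1600Dn)$ otherwise.

*Distinct points and full span.* Write either cloud as $\pm z_1,\dots,\pm z_{n/2}$, and note that $n/2\ge d$. Let $u_1,\dots,u_d$ be the standard basis, and let $u_i=iu_1$ for $d<i\le n/2$. Replace $\pm z_i$ by
$$\pm\Big(z_i+\frac{\tau u_i}{2^mn^3}\Big).$$
The determinant of the first $d$ perturbed vectors is a polynomial in $\tau$ of degree exactly $d$. The vectors $\pm u_i$ are distinct, so each pair of points coincides for at most one $\tau$. Hence some $\tau\in\{1,\dots,n^2\}$ makes the points distinct and spanning, and we find it by trying each value.

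Each point moves by at most $2^{-m}$. By Lemma A.2(1), perturbing both clouds changes $MSGW^{1/2}$ by at most $16(R+1)2^{-m}$. With $\beta=48R^22^{-m}$, the perturbed clouds satisfy

$$MSGW^{1/2}\le\beta\ \text{ if $\Gamma$ is colorable},\qquad MSGW^{1/2}\ge\frac1{1600Dn}-\beta\ \text{ otherwise}.\tag{10}$$

*Integrality.* The vectors $2^mq_f$ are integral and have a common squared norm $Q\le2\cdot4^m$. Therefore $QP=QI-\sum_f(2^mq_f)(2^mq_f)^\top$ is an integer matrix. Multiply both clouds by $F=Q2^mn^3$, and set $t=F^4\beta^2$. This gives an integer instance with coordinates at most $8^m(mN)^{O(1)}$ and size $s=O(mN)$.

*Choice of $m$.* The numbers $R,D,n$ are at most $(mN)^{O(1)}$. So there is an absolute constant $C$ such that, whenever $2^m\ge(mN)^C$, equation 10 gives $MSGW\le t$ in the colorable case and
$$MSGW\ge4^m(mN)^{-C}\,t$$
in the other case.

For part 2, take $m=N^{\lceil1/\delta\rceil}$. Then $s^{1-\delta}=O(m^{1-\delta^2})$, so the ratio exceeds $2^{s^{1-\delta}}$ for large $N$.

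For part 3, take $m=\lceil\kappa\log_2N\rceil$, with $\kappa$ large in terms of $c$. The ratio then exceeds $n^c$ for large $N$, and the coordinates are polynomial in $N\le n$.

Both reductions run in polynomial time. $\square$

### B.4 PROOF OF COROLLARY 3.3

A $2^{s^{1-\delta}}$-approximation decides $\mathbb Z_3$-colorability by Theorem 3.2.

For the additive claim, take the clouds of equation 10 with $m=N$ and divide them by $R+1$. They then lie in the unit ball. Since $D\le n$ and $R\le12n^2$, their distance is $\Omega(n^{-12})$ in the non-colorable case and $2^{-\Omega(N)}$ in the colorable case. Additive error $n^{-13}$ separates the cases for large $N$.

Either algorithm would thus give $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}\subseteq\mathrm P^{\mathrm{NP}}/\mathrm{poly}$. The Karp–Lipton theorem (1980) states that $\mathrm{NP}\subseteq\mathrm P/\mathrm{poly}$ collapses the hierarchy to its second level, and it holds relative to any oracle. With a SAT oracle, it gives a collapse to $\Sigma_3^p$. $\square$

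### B.5 PROOF OF THEOREM 3.4

Replace $x_i$ by $nx_i-\sum_jx_j$, and do the same for $Y$. This multiplies MSGW by $n^4$. We may therefore assume that both clouds are centered and integral, with norms at most a known integer $R=2^{O(s)}$.

For a permutation matrix $\Pi$, write $G_X^\Pi=\Pi XX^\top\Pi^\top$, and likewise for $Y$. Call the clouds *congruent* if $G_X^\Pi=G_Y^{\Pi'}$ for some $\Pi,\Pi'$. This is an isomorphism problem for complete graphs with colored vertices and edges. It reduces to graph isomorphism in the standard way, and graph isomorphism is solvable in quasi-polynomial time (Babai, 2016).

Congruent clouds differ by a relabeling and an orthogonal map of $\mathbb R^d$. They have the same slices, so $MSGW=0$. We show that otherwise

$$2^{-O(s\log s)}\le MSGW\le16R^4.\tag{11}$$

The algorithm then returns $0$ for congruent clouds and $16R^4$ for all others. The upper bound holds because all squared distances lie in $[0,4R^2]$.

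For the lower bound, put $\epsilon=\sqrt n\,MSGW^{1/4}$. By Lemma A.2(2), for each unit $\theta$ there are a unit $\phi$ and a permutation matrix $\Pi$ with $\|X\theta-\Pi Y\phi\|\le\epsilon$. Here the sign in the definition of $\rho$ is absorbed into $\phi$. The same holds with $X$ and $Y$ exchanged. For $u\in\mathbb R^n$, define
$$h_X(u)=\max_{\Pi,\ \|\theta\|=1}\langle u,\Pi X\theta\rangle=\max_\Pi\big(u^\top G_X^\Pi u\big)^{1/2}.$$
Then $|h_X(u)-h_Y(u)|\le\epsilon\|u\|$. Both functions are at most $\sqrt nR\|u\|$, so

$$|h_X(u)^2-h_Y(u)^2|\le2\sqrt nR\,\epsilon\,\|u\|^2.\tag{12}$$

Since the clouds are not congruent, $\prod_{\Pi,\Pi'}u^\top(G_X^\Pi-G_Y^{\Pi'})u$ is a nonzero polynomial of degree $2(n!)^2$. It is therefore nonzero at some $u\in\{0,1,\dots,2(n!)^2\}^n$. At this point, $h_X(u)^2$ and $h_Y(u)^2$ are distinct integers. Equation 12 gives
$$\epsilon\ge\big(8n^{3/2}R\,(n!)^4\big)^{-1},$$
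which proves equation 11. $\square$

### B.6 PROOF OF THEOREM 4.2

We reduce from Theorem 2.2. Let the graph have vertex set $I=\{2,\dots,N-1\}$, and let $2\le k\le N-2$. We work in dimension $d=k$, with standard basis $e_1,\dots,e_k$.

#### B.6.1 CLIQUES AS HYPERPLANES THAT AVOID SEGMENTS

Let $H_x=\{z:\langle z,x\rangle=1\}$. For a vector $w$ and $0<a<b\le\infty$, let $\Sigma(w;a,b)$ be the segment from $w/b$ to $w/a$, where $w/\infty=0$. Then $H_x$ meets $\Sigma(w;a,b)$ exactly when $a\le\langle w,x\rangle\le b$.

Put $\gamma=1/(4(N+1))$. Take the following segments, together with their negatives:

- **(a)** $[e_1,e_i]$ for $2\le i\le k$.
- **(b)** For each $i$, the segments $\Sigma(e_i;1,2-\gamma)$ and $\Sigma(e_i;N-1+\gamma,\infty)$, and $\Sigma(e_i;v+\gamma,v+1-\gamma)$ for $2\le v\le N-2$.
- **(c)** For $i<j$ and each non-adjacent pair $(u,v)\in I^2$, including $u=v$, the segment $\Sigma(e_i+Ne_j;\,u+Nv-\frac12,\,u+Nv+\frac12)$.

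There are $K=O(N^4)$ segments, all in the unit ball.

**Lemma B.1.** *If $x_1>1$ and $H_x$ meets no segment, then the graph has a $k$-clique. Conversely, if the entries of $x\in I^k$ form a $k$-clique, then $|\langle z,x\rangle-1|\ge\gamma/N^2$ for every point $z$ on every segment.*

*Proof.* In the first situation, (a) forces $x_i>1$ for all $i$. Then (b) forces $|x_i-v_i|<\gamma$ for some $v_i\in I$. Thus $x_i+Nx_j$ is within $1/4$ of $v_i+Nv_j$, and (c) forces $v_i$ and $v_j$ to be adjacent.

For the converse, $\langle z,x\rangle\ge2$ on the segments (a), and $\langle z,x\rangle\le0$ on the negated segments. For a segment $\Sigma(w;a,b)$ in (b) or (c), the number $\langle w,x\rangle$ is at distance at least $\gamma$ from $[a,b]$. In (c), this uses that $(u,v)\mapsto u+Nv$ is injective on $I^2$. All finite endpoints $a,b$ are at most $N^2$, which gives the bound. $\square$

#### B.6.2 THE TWO CLOUDS

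Let $M=N^\kappa$ for a large integer $\kappa=\kappa(\delta)$. Let $Z$ consist of $M$ equally spaced points on each segment, endpoints included. Consecutive points are at most $h=2/(M-1)$ apart. Define the symmetric multisets
$$X=Z\cup\{e_1,-e_1\},\qquad Y=Z\cup\{0,0\},$$
each with $n=KM+2\le2KM$ points.

*Suppose there is no clique.* We claim that $W_\infty(X[\theta],Y[\theta])\le h$ for each unit $\theta$. The slices are equal if $\theta_1=0$, so by symmetry we may assume $\theta_1>0$.

For each $\ell\in(0,\theta_1)$, the hyperplane $H_{\theta/\ell}$ meets a segment by Lemma B.1. Hence some value of $Z[\theta]$ is within $h/2$ of $\ell$. List the values of $Z[\theta]$ in $(0,\theta_1)$ as $c_1\le\dots\le c_p$, and put $c_0=0$ and $c_{p+1}=\theta_1$. Then $c_{j+1}-c_j\le h$ for all $j$, since otherwise their midpoint would have no value within $h/2$.

Match $c_{j+1}$ in $X[\theta]$ to $c_j$ in $Y[\theta]$ for $0\le j\le p$. Do the same for the negatives, and match all remaining values to themselves. This proves the claim. Lemma A.2(1) gives

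$$MSGW(X,Y)\le64h^2\le1024/M^2.\tag{13}$$

*Suppose that $x\in I^k$ lists a clique.* Put $\ell=1/\|x\|\ge N^{-2}$, $\theta=\ell x$ and $\zeta=\gamma/N^4$. For large $\kappa$, we have $h<\zeta$. By Lemma B.1 and $x_1\ge2$, no value of $X[\theta]$ lies in $(\ell-\zeta,\ell+\zeta)$, and each segment projects entirely to one side of $\ell$. The point $e_1$ projects above $\ell$, and $-e_1$ below. The number of values of $X[\theta]$ above $\ell$ is therefore $1$ modulo $M$.

Assume that $W_\infty(X[\theta],Y[\phi])\le\zeta/2$ for some unit $\phi$. Then $Y[\phi]$ has the same number of values above $\ell$, and none in $(\ell-\zeta/2,\ell+\zeta/2)$. As $h<\zeta$, the $M$ points of each segment project to the same side of $\ell$. The two extra zeros lie below $\ell$. So the number of values above $\ell$ is $0$ modulo $M$, a contradiction.

Hence $W_\infty(X[\theta],Y[\phi])>\zeta/2$ for all unit $\phi$. Moreover, the segment $[e_1,e_2]$ projects above $\ell$, so $v(X[\theta])\ge M\ell^2/n$. Parts 2 and 3 of Lemma A.2 give

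$$MSGW(X,Y)\ge2\cdot\frac{M\ell^2}{n}\cdot\frac{\zeta^2}{4n}\ge\frac{\ell^2\zeta^2}{8K^2M}\ge\frac{N^{-O(1)}}{M},\tag{14}$$

where the exponent does not depend on $\kappa$.

*Conclusion.* For an absolute constant $C$, the ratio of the bounds in equations 14 and 13 is at least $MN^{-C}$, and $n\le MN^C$. If $\kappa\delta>2C$, the ratio exceeds $n^{1-\delta}$. The difference of the bounds is at least $N^{-O(\kappa)}$.

The rational clouds have input length $N^{O(\kappa)}$, and clearing denominators gives an integer instance of size $N^{O(\kappa)}$. Since $\kappa$ depends only on $\delta$, either algorithm in Theorem 4.2 would decide $k$-clique in time $g(k)N^{o(k)}$. This contradicts Theorem 2.2. $\square$
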